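# A bang-bang theorem for optimal control problems with semi-continuous inputs and minimum dwell times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear optimal control problems whose inputs are semi-continuous in both magnitude and duration. Each input has a lower norm bound while on, a minimum on-time and a minimum off-time, and only some inputs may be on together. Convex relaxation is not lossless for such problems, and the number of binary decisions grows without bound as the dwell times shrink. We prove that every reachable state can be reached exactly, at the same time and with the same fuel, using a number of switches that is bounded independently of the dwell times. No controllability, normality or transversality condition is needed. For inputs with fixed directions, fixed dimensions and a bounded normalized horizon, it follows that the problem can be solved globally in time polynomial in the bit length of the data and the number of digits of accuracy. For nilpotent dynamics it can be solved exactly on any horizon.

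## 1 Introduction

We bound the number of switches needed to steer a linear system whose actuators cannot be switched arbitrarily fast. This limitation is described by dwell times.

**Definition 1.** A signal $\gamma:\mathbb R\to\{0,1\}$ with finitely many jumps *respects the dwell times* $(\tau^{\rm on},\tau^{\rm off})$ if each bounded maximal interval with $\gamma=1$ has length at least $\tau^{\rm on}$, and each one with $\gamma=0$ has length at least $\tau^{\rm off}$.

The minimum impulse bit of a spacecraft thruster is a constraint of this kind. It is typically far shorter than the maneuver. A mixed-integer model that resolves it therefore has on the order of $t_f/\tau^{\rm on}$ binary variables per thruster, where $t_f$ is the flight time.

Lossless convexification removes lower bounds on the *magnitude* of an input. It was introduced for planetary landing [2] and extended to general input sets in [3]. Malyuta, Szmuk and Açıkmeşe [1] applied it to $M$ semi-continuous inputs of which at most $K$ are active, with the aim of finding mixed-integer control problems that can be solved in polynomial time. Later work treats overlapping input sets [4] and discrete time [5]. None of these results restricts the *duration* of a firing. Minimum pulse widths were handled in [6] by successive convexification, which is a local method.

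In mixed-integer optimal control, a relaxed solution can be rounded so as to respect dwell times, with an error bound that grows with the dwell time [7]. The branch-and-bound method of [8] starts from a given bound on the number of switches. The formulation in [9] searches the subsequences of a chosen master sequence of modes, because the length of an optimal sequence is not known beforehand. To our knowledge, the only general bound on that length has been the trivial one, of order $t_f/\tau^{\rm on}$, even for linear dynamics.

Without dwell times, switching bounds are classical. They are due to Feldbaum [10], Halkin [11], Halkin and Hendricks [12], and Sussmann [13]. Their proofs use convexity of the reachable set or small variations of the control, and both tools fail under dwell times. The reachable set can be disconnected, and a train of shortest possible pulses can be isolated among the admissible on/off signals (Section 6).

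Our main contribution is that a uniform switching bound holds nevertheless. It is independent of the dwell times, of their ratios and of the boundary conditions. The mixed-integer problem can thus be restricted, without loss, to boundedly many switching times. This leads to a polynomial-time global method for a class of problems in which the convex relaxation is not exact.

Section 2 defines the problem and Section 3 states the results. Section 4 collects the facts about subanalytic functions that are used in the proofs of Section 5. Section 6 gives examples that delimit the results. Sections 7 and 8 discuss open questions and conclude.

*Notation*: $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. The length of an interval $I$ is $|I|$, and $\partial I$ is its set of endpoints. A $d$-dimensional space of continuous functions on an interval is a *Chebyshev space* if interpolation at any $d$ distinct points has a unique solution in it. A *factor* of a word is a string of consecutive letters.

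## 2 Problem Statement

We add dwell times and a fuel state $\xi$ to the problem of [1].

**Problem $\mathcal D$.**

$$
\begin{aligned}
&\min_{u_i,\gamma_i,t_f}\ \psi(t_f,x(t_f),\xi(t_f))\quad\text{s.t.} &&(\mathcal D.a)\\
&\dot x=Ax+B\textstyle\sum_{i=1}^M u_i+w,\quad \dot\xi=\sum_{i=1}^M\|u_i\|,\quad x(0)=x_0,\ \xi(0)=0, &&(\mathcal D.b)\\
&\gamma_i(t)\rho_1\le\|u_i(t)\|\le\gamma_i(t)\rho_2, &&(\mathcal D.c)\\
&\gamma_i(t)\in\{0,1\},\quad \textstyle\sum_{i=1}^M\gamma_i(t)\le K, &&(\mathcal D.d)\\
&u_i(t)\in\mathcal U_i, &&(\mathcal D.e)\\
&\gamma_i\text{ respects the dwell times }(\tau_i^{\rm on},\tau_i^{\rm off}), &&(\mathcal D.f)\\
&b(t_f,x(t_f))=0,\quad T_1\le t_f\le T_2. &&(\mathcal D.g)
\end{aligned}
$$

Here $x(t)\in\mathbb R^n$, $u_i(t)\in\mathbb R^m$ and $0<\rho_1\le\rho_2$. Each pointing set $\mathcal U_i\ne\{0\}$ is a cone defined by at most $p$ linear inequalities, and these cones may overlap. The dwell times are arbitrary nonnegative numbers. We set $\gamma_i=0$ outside $[0,t_f]$.

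A control is *admissible* if it is measurable and satisfies $(\mathcal D.c)$–$(\mathcal D.f)$. An *arc* of a control is an open interval on which every $\gamma_i$ is constant and every $u_i$ is analytic.

Constraint $(\mathcal D.f)$ makes convexification lossy. For $\dot x=u$ with $u\ge0$ and $x_0=0$, no state in $(0,\rho_1\tau^{\rm on})$ is reachable, although the relaxation reaches all of them when $t_f\ge\tau^{\rm on}$.

## 3 Bounded Switching

Theorem 1 is the main result. It concerns all admissible controls, so it applies to any cost and any terminal constraint.

**Theorem 1.** *There is a constant $S$, depending only on $n,m,M,p$, with the following property. Every admissible control on $[0,t_f]$ can be replaced by an admissible control that has the same $x(t_f)$ and $\xi(t_f)$ and consists of at most*

$$S\,(1+\|A\|t_f)$$

*arcs. No input is turned on more often than before. If $A$ is nilpotent, then $S$ arcs suffice for every $t_f$. If the $\mathcal U_i$ are rays, then on each arc $u_i$ is constant with $\|u_i\|\in\{0,\rho_1,\rho_2\}$.*

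For the computational consequence, suppose that $\mathcal U_i$ is the ray spanned by a unit vector $n_i$, as in the docking problem of [1]. An instance consists of the rational data $A$, $Bn_i$, $w$, $x_0$, $\rho_1$, $\rho_2$, $T_1$, $T_2$ and the dwell times, together with polynomials $\psi$ and $b$ given by their full lists of rational coefficients. Let $\psi^*$ be the optimal cost, with $\psi^*=+\infty$ for an infeasible instance.

**Theorem 2.** *Fix $n$, $M$ and $\Theta$.*

*(a) For instances with $\|A\|T_2\le\Theta$, there is an algorithm whose running time is polynomial in the bit length of the instance and in $\log(1/\varepsilon)$. It either correctly reports infeasibility, or returns $t_f\in[T_1,T_2]$ and an admissible control with rational switching times, $\|b\|_\infty\le\varepsilon$ and cost at most $\psi^*+\varepsilon$.*

*(b) For instances with nilpotent $A$ and any $T_2$, feasibility can be decided in polynomial time. An exactly optimal control, with algebraic switching times, can also be computed in polynomial time.*

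The dwell times affect the running time only through their bit length. The final time is optimized globally, with no unimodality assumption.

### 3.1 Discussion and Special Cases

Linear growth in $\|A\|t_f$ is unavoidable. To maximize the final displacement of a harmonic oscillator, a one-sided thruster must fire once per period. See [14] for switching densities without dwell times.

The general constant $S$ is not explicit. For independent thrusters with a minimum impulse bit there is a small bound, in the manner of Feldbaum's theorem.

**Theorem 3.** *Let the $\mathcal U_i$ be rays, $K=M$ and $\tau_i^{\rm off}=0$. Suppose that the eigenvalues of $A$ have imaginary parts in $[-\omega,\omega]$. Then every attainable pair $(x(t_f),\xi(t_f))$ is attained with each input turned on at most $(2n+3)\max\{1,\lceil\omega t_f/\pi\rceil\}$ times.*

The proof of Theorem 1 applies unchanged to input-dependent norm bounds and to any list of permitted on/off combinations. It also applies to time-varying $A(t)$ and $B(t)$ that are analytic on a fixed compact horizon, with $S$ then depending on the plant.

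The proof works separately on windows of any length $h$ with $\|A\|h\le1$. The old and new states agree at the ends of the windows and differ by at most $6\|B\|K\rho_2h$ in between. State constraints that hold with this margin are therefore preserved by a control with at most $S\lceil t_f/h\rceil$ arcs.

## 4 Subanalytic Families

We call a set or function *definable* if it is globally subanalytic. This means that it can be described by a first-order formula in polynomials and in analytic functions restricted to compact boxes. A family $g_\theta$ is definable if $(\theta,t)\mapsto g_\theta(t)$ is definable. Functions are extended by zero where they are undefined.

We use two standard facts [15]. First, derivatives of definable functions are definable. Second, for a definable family of real functions on $\mathbb R$, the line can be cut at a number of points bounded independently of $\theta$ so that, on each piece, the function is analytic, monotone and of constant sign. We also need the following result.

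**Theorem 4** (Preparation [16, 17]). *Let $r(\theta,t)$ be a definable real function. There are $c\ge1$ and a finite partition of its domain into definable sets, on each of which*

$$r(\theta,t)=a(\theta)\,|t-t_*(\theta)|^{\alpha}\,U(\theta,t),\qquad 1/c\le U\le c,$$

*with $a$ and $t_*$ definable and $\alpha$ a rational number.*

The next lemma combines this with the classical factorization of Chebyshev spaces [18].

**Lemma 1.** *Let $g_\theta:\mathbb R\to\mathbb R^D$ be a definable family. There is a constant $C$ such that each $g_\theta$ has a set of at most $C$ breakpoints with the following property. Let $J$ be a bounded open interval without breakpoints. Let $\mathcal V$ be the span of the components of $g_\theta$ on $J$, and let $d=\dim\mathcal V$.*

*(a) $\mathcal V$ is a Chebyshev space.*

*(b) Let $H\subset J$ be a compact interval with $|H|\le\operatorname{dist}(H,\partial J)$. Let $t_1,\dots,t_d\in H$ be at least $\delta|H|$ apart, where $0<\delta\le1$. Then the Lagrange basis $L_1,\dots,L_d$ of $\mathcal V$ for these nodes satisfies $|L_j'|\le C\delta^{-D^2}/|H|$ on $H$.*

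**Proof.** First consider a scalar definable family $r$. Cut the line according to Theorem 4 and at the points $t_*(\theta)$. Cut it further so that, on each piece, either $r\equiv0$, or $r$ is analytic and nowhere zero and $r'/r$ is monotone and of constant sign.

In the second case, let $t\in J$ and $\ell=\operatorname{dist}(t,\partial J)$. On $[t-\ell/2,t+\ell/2]$ the distance to $t_*$ varies by a factor of at most 3. Hence $\log|r|$ varies there by at most $\log(c^23^{|\alpha|})$. On one half of this interval, $|r'/r|$ is at least its value at $t$. Therefore

$$|r'(t)/r(t)|\le C/\operatorname{dist}(t,\partial J).\tag{1}$$

Next we show that, after boundedly many cuts, $\mathcal V$ has a basis

$$\varphi_1=r_1,\qquad \varphi_2=r_1\!\int\! r_2,\qquad \varphi_3=r_1\!\int\!\Big(r_2\!\int\! r_3\Big),\quad\dots\tag{2}$$

with positive analytic weights $r_j$ that satisfy (1). The integrals may start at any point of $J$. We use induction on $D$. If the first component $g_1$ vanishes on $J$, discard it. Otherwise set $r_1=|g_1|$. Then $\mathcal V$ consists of the functions $r_1G$ with $G'\in\operatorname{span}\{(g_i/g_1)':i\ge2\}$, and the induction hypothesis applies to these derivatives.

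Let $\tilde\varphi_j$ be the basis (2) built from $r_2,\dots,r_d$, and let $t_1<\dots<t_d$. Dividing row $i$ by $r_1(t_i)$ and subtracting consecutive rows gives

$$\det[\varphi_j(t_i)]=\prod_{i}r_1(t_i)\int_{t_1}^{t_2}\!\cdots\!\int_{t_{d-1}}^{t_d}\det[\tilde\varphi_j(v_i)]\,dv .\tag{3}$$

By induction this determinant is positive, which proves (a).

For (b), rescale $H$ to $[0,1]$, start the integrals at 0, and normalize $r_j(0)=1$. By (1), the weights lie between positive constants and have bounded derivatives. Thus the $\varphi_j$ and $\varphi_j'$ are bounded. By (3) and induction, the determinant is at least a constant times its value for unit weights. That value is a fixed multiple of the Vandermonde determinant, which is at least $\delta^{D^2}$. Cramer's rule gives (b). ∎

## 5 Bounded Switching Proof

The proof uses two operations on a switching schedule. *Sliding* moves switches continuously, preserving the terminal state, until as many dwell constraints as possible are active. If many switches remain, their times are integer combinations of a few real numbers, so only a few length scales occur among them. This lets us find several short, similar and well separated stretches of the schedule. *Merging* the pulses in those stretches removes switches, and it creates enough slack to cancel its own effect on the terminal state.

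### 5.1 Schedules and Sliding

Let $\Sigma$ be a set of $s$ *modes*. A *schedule* is a right-continuous map $\sigma:\mathbb R\to\Sigma$ with finitely many jumps, called *switches*. Its *phases* are its maximal intervals of constancy. Its *word* lists the modes of its phases in order.

A *rule* is a pair $(\Sigma_k,\tau_k)$ with $\Sigma_k\subseteq\Sigma$ and $\tau_k\ge0$. Fix $q$ rules. A *run* of rule $k$ is a maximal interval on which $\sigma\in\Sigma_k$. The schedule is *admissible* if each run of each rule $k$ has length at least $\tau_k$. A run is *tight* if equality holds.

Given locally bounded measurable functions $f_a:\mathbb R\to\mathbb R^\ell$, $a\in\Sigma$, and a bounded open interval $J$, let

$$\Phi(\sigma)=\int_J f_{\sigma(t)}(t)\,dt .$$

A *reduction of $\sigma$ on $J$* is an admissible schedule that agrees with $\sigma$ outside $J$, has the same value of $\Phi$, and whose word is a subsequence of the word of $\sigma$. Agreement is understood up to finitely many instants. A reduction of a reduction is again a reduction.

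Join two switches in $J$ if they are the two ends of a tight run. The connected components are called *clusters*. A cluster is *free* if no tight run joins it to a switch outside $J$.

Suppose that a cluster has switches at the times $t+\delta_j$, where $0=\delta_1<\delta_2<\cdots$, and that the $j$-th switch goes from mode $a_j^-$ to mode $a_j^+$. We call $t$ its *position* and the list $(\delta_j,a_j^-,a_j^+)_j$ its *shape*. Its *rate* is

$$F(t)=\sum_j\big(f_{a_j^-}-f_{a_j^+}\big)(t+\delta_j).\tag{4}$$

Translating the cluster from $t$ to $t'$ changes $\Phi$ by $\int_t^{t'}F$, provided that the switches keep their order and stay in $\bar J$. These changes add up over clusters.

The next lemma adapts the classical way of moving the nodes in a moment problem [18].

**Lemma 2** (Sliding). *Let $\sigma$ be admissible, and let $d+1$ free clusters have their positions in an open interval $H\subseteq J$. Suppose that on $H$ their rates are nonzero constant multiples of one function, whose components span a $d$-dimensional Chebyshev space. Then translating these clusters gives a reduction in which one of the following occurs:*

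1. *there are fewer switches in $J$;*
2. *the word is unchanged, all tight runs stay tight, and another run becomes tight;*
3. *the word and the tight runs are unchanged, and one of the moved clusters has its position in $\partial H\cap J$.*

**Proof.** Let $\Omega$ be the set of position vectors in $H^{d+1}$ for which the switches of $J$ keep their strict order and stay in $J$, and every non-tight run stays longer than its dwell time. It is a nonempty, bounded, open polyhedron. Tight runs keep their length, because the moved clusters are free.

Every point of $\bar\Omega$ gives an admissible schedule whose word is a subsequence of the old one. Indeed, when phases shrink to zero, runs can only vanish or coalesce.

Among the points of $\bar\Omega$ with the original value of $\Phi$, choose one that maximizes the first position. Suppose that it lies in $\Omega$. In a basis of the Chebyshev space, keeping $\Phi$ fixed amounts to $d$ continuously differentiable equations. Their Jacobian in the last $d$ positions is a collocation matrix with rescaled columns, so it is nonsingular. By the implicit function theorem the first position can be increased, which is a contradiction.

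The point therefore lies on $\partial\Omega$, and this gives one of the three alternatives. ∎

### 5.2 Merging

We need two counting facts. The first is a standard observation about words. The second is a variant of a lemma of Goemans reported in [19].

**Lemma 3.** *Every word of length $L^s$ on at most $s$ letters has a factor made of $L$ consecutive nonempty blocks that all contain the same set of letters.*

**Proof.** The case $s=1$ is clear. Otherwise cut the word into $L$ equal parts. If each part contains $s$ different letters, we are done. If not, apply induction to a part with fewer letters. ∎

For an integer $\Lambda\ge2$, the *scale* of a number $y>0$ is $\lfloor\log_\Lambda y\rfloor$.

**Lemma 4.** *For positive integers $R$ and $E$ there is $P=P(R,E)$ with the following property. For every integer $\Lambda\ge2$ and all reals $z_1,\dots,z_R$, the positive numbers $\sum_ik_iz_i$ with integers $|k_i|\le\Lambda^E$ have at most $P$ different scales.*

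**Proof.** If $2v$ scales occur, choose $y_1,\dots,y_v$ among these numbers with $y_{j+1}>\Lambda y_j$. The $\Lambda^v$ sums $\sum_jc_jy_j$ with $c_j\in\{0,\dots,\Lambda-1\}$ are distinct. Each is an integer combination of the $z_i$ with coefficients of size at most $v\Lambda^{E+1}$. Hence

$$\Lambda^v\le(3v\Lambda^{E+1})^R.$$

So either $v\le R(E+1)$ or $2^{\,v-R(E+1)}\le(3v)^R$. In both cases $v$ is bounded independently of $\Lambda$. ∎

Let $\mu_a(I)$ be the time that $\sigma$ spends in mode $a$ during $I$, and let $W=(24s+2)^s$.

**Lemma 5** (Merging). *Any $W$ consecutive bounded phases of an admissible schedule contain an interval $I$, made of whole phases, with the following property. Let $\nu\in\mathbb R^\Sigma$ satisfy*

$$\sum_a\nu_a=|I|,\qquad \nu_a\ge\tfrac12\mu_a(I),\qquad \nu_a=0\ \text{ if }\mu_a(I)=0 .\tag{5}$$

*Then $\sigma$ can be changed on $I$ into an admissible schedule that spends time $\nu_a$ in each mode $a$ during $I$. The new word on $I$ is a fixed proper subsequence of the old one, with the same first and last letters. The new phase lengths are positive and affine in $\nu$.*

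**Proof.** By Lemma 3 there are $24s+2$ consecutive blocks of phases that use the same set of modes $\Sigma'$. Call rule $k$ *relevant* if $\Sigma_k$ contains some but not all of $\Sigma'$. Let $\bar\tau$ be the largest dwell time of a relevant rule, or 0 if there is none.

Group the $24s$ inner blocks into $8s$ triples. For a relevant rule $k$, the middle block of a triple contains a mode of $\Sigma_k$, and both outer blocks contain modes outside $\Sigma_k$. The triple therefore contains a whole run of that rule. It follows that each triple lasts at least $\bar\tau$, so some mode $c\in\Sigma'$ occupies at least $8\bar\tau$ of the inner blocks.

Let $I$ extend from the start of a $c$-phase in the first block to the end of a $c$-phase in the last block. For each mode $a$, at most three triples spend more than $\mu_a(I)/4$ in $a$. Since $3s<8s$, some triple spends at most $\mu_a(I)/4$ in $a$ for every $a$. Take the part of that triple from a $c$-phase in its first block to a $c$-phase in its third block, inclusive. This *core* contains every mode of $\Sigma'$.

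Lengthen the first and last phases of the core by $\bar\tau$ each. Since $2\bar\tau\le\mu_c(I)/4$, the time in each mode $a$ is now at most $\mu_a(I)/2\le\nu_a$. For each $a\in\Sigma'$, add the missing time to the first $a$-phase. The core now has length $|I|$, and we use it as the new schedule on $I$.

Runs of irrelevant rules are unchanged. For a relevant rule, a new run is of one of three kinds. If it contains the first or last phase of $I$, it lasts at least $\bar\tau$. If it lies strictly between these phases, it is a lengthened copy of an old run. If it is disjoint from $I$, it is an old run. The new schedule is therefore admissible. ∎

We call such an interval *mergeable*. The construction uses only the given $W$ phases, so it can be applied simultaneously to disjoint groups of phases.

### 5.3 Reduction of Schedules

**Lemma 6.** *Let $f_a=f_{a,\theta}$, $a\in\Sigma$, be definable families of functions that are bounded for each $\theta$. There is a constant $S_0$, depending only on these families and on $q$, with the following property. For every $\theta$ and every choice of $q$ rules, each admissible schedule has a reduction on $(0,1)$ with at most $S_0$ switches in $(0,1)$.*

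**Proof.** Apply Lemma 1 to the family formed by the constant 1 and all components of all the $f_a$. It has $D=s\ell+1$ components. Its breakpoints cut $(0,1)$ into boundedly many open intervals, which can be treated one after another. Fix one of them, $J$, with its space $\mathcal V$ of dimension $d$, where $1\le d\le D$.

Set

$$\kappa=D^2+5,\qquad P=P(3q+2,\,2\kappa+1),\qquad N=\Lambda^\kappa ,$$

where $\Lambda$ is a large integer. The constants $c_0,C_1$ below are positive and do not depend on $\Lambda$, $\theta$, the rules or the schedule. Consequently, one value of $\Lambda$ works for all $\theta$, all rules and all schedules.

*Step 1: there are few small free clusters.* For shapes with at most $N$ switches, the rates (4) form finitely many definable families, with parameters $\theta$ and $(\delta_j)$. For every shape, fix the breakpoints that Lemma 1 gives for its rate. Shapes with at most $N$ switches have at most $Z(N)$ breakpoints, for some constant $Z(N)$.

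Choose a reduction $\sigma$ on $J$ by the following criteria, in order:

1. the fewest switches in $J$;
2. the most tight runs with an end in $J$, counted over all rules;
3. the most clusters positioned at a breakpoint of their own shape.

Suppose that $D+1$ free clusters of one shape had their positions in one component $H$ of $J$ minus the breakpoints of that shape. By Lemma 1(a), Lemma 2 would apply to some of them. Each of its alternatives contradicts the choice of $\sigma$. Hence a shape with at most $N$ switches is shared by at most $Z(N)+D(Z(N)+1)$ free clusters.

The offsets in such a cluster have the form $\sum_kj_k\tau_k$ with integers $|j_k|\le N$. The number of possible shapes is thus bounded in terms of $N$, $s$ and $q$. So at most $Q(N)$ free clusters have $N$ or fewer switches, where $Q(N)$ does not depend on $\theta$ or on the rules.

We claim that $\sigma$ has fewer than $N(Q(N)+1)$ switches in $J$, which proves the lemma. Suppose otherwise.

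*Step 2: a long window has few scales.* Among $Q(N)+1$ disjoint windows of $N$ consecutive switches, one contains no whole free cluster. Call a switch of this window an *exit* if a tight run joins it to a switch outside the window. Runs of one rule are disjoint, so there are at most $2q$ exits.

Every switch of the window is joined to an exit by a path of tight runs inside the window. Otherwise its component would be a whole free cluster. Each switch time in the window is therefore an exit time plus $\sum_kj_k\tau_k$ with $|j_k|\le N$.

Call a positive number a *duration* if it is a signed sum of at most $2N$ terms, each a switch time of the window or an endpoint of $J$. A duration is an integer combination of the exit times, the dwell times and the two endpoints. Its coefficients have size at most $2N^2\le\Lambda^{2\kappa+1}$. By Lemma 4, durations have at most $P$ scales.

*Step 3: selection of mergeable intervals.* The distances from the switches of the window to $\partial J$ are durations. The points of $J$ whose distance to $\partial J$ has a given scale are covered by $2\Lambda$ compact intervals $G\subset J$ with $|G|\le\operatorname{dist}(G,\partial J)$. Hence one such $G$ contains at least $\Lambda^{\kappa-1}/(2P)$ consecutive switches of the window.

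Split the phases between these switches into groups of $W$, and take a mergeable interval $I$ from each group. Each $\mu_a(I)$ is zero or a duration. Sort the intervals into at most $(P+1)^s$ classes according to the scales of these numbers. For large $\Lambda$, one class has at least $c_0\Lambda^{\kappa-1}$ members. For this class there are numbers $\eta_a\ge0$ such that every member satisfies

$$\eta_a\le\mu_a(I)\le\Lambda\eta_a\quad(a\in\Sigma),\qquad \eta\le|I|\le\Lambda\eta,\quad\text{where }\eta=\sum_a\eta_a .\tag{6}$$

Keep every $\Lambda^{\kappa-2}$-th member, in time order. For large $\Lambda$, more than $D^P$ are kept. The distances between the left ends of consecutive kept intervals are durations, and each is at least $\Lambda^{\kappa-2}\eta$.

Apply Lemma 3, with $L=D$, to the word formed by the scales of the first $D^P$ distances. We obtain $D$ consecutive blocks, each containing a distance of the largest scale that occurs in these blocks. Let $h$ be the smallest distance of that scale in the blocks. Then each block spans at least $h$, and each distance in the blocks is at most $\Lambda h$.

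Let $H\subseteq G$ be the time interval spanned by the blocks. Let $I_1,\dots,I_d\subset H$ be the kept intervals at which the first $d$ blocks begin. Their left ends are at least $h$ apart, and

$$\Lambda^{\kappa-2}\eta\le h\le|H|\le D^P\Lambda h .$$

Let $L_1,\dots,L_d$ be the Lagrange basis of $\mathcal V$ at these left ends. Lemma 1(b) with $\delta=1/(D^P\Lambda)$, together with (6), gives

$$\big|L_j(t)-\mathbf 1[j=r]\big|\le C_1\Lambda^{D^2}\,\frac{\Lambda\eta}{\Lambda^{\kappa-2}\eta}=C_1\Lambda^{-2}\qquad(t\in I_r).\tag{7}$$

*Step 4: merging with exact correction.* Let $a_*$ be a mode with the largest $\eta_a$. Consider the box of vectors $\zeta=(\zeta_{r,a})$, indexed by $1\le r\le d$ and $a\ne a_*$, with $|\zeta_{r,a}|\le\eta_a/(2s)$. On $I_r$ prescribe the times

$$\nu_{r,a}=\mu_a(I_r)+\zeta_{r,a}\quad(a\ne a_*),\qquad \nu_{r,a_*}=\mu_{a_*}(I_r)-\sum_{a\ne a_*}\zeta_{r,a}.$$

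By (6) and the choice of $a_*$, they satisfy (5). Lemma 5 gives an admissible schedule $\sigma_\zeta$ with fewer switches in $J$. Define

$$\Delta_{j,a}(\zeta)=\int_J\big(\mathbf 1[\sigma_\zeta(t)=a]-\mathbf 1[\sigma(t)=a]\big)L_j(t)\,dt .$$

This is continuous in $\zeta$. For $a\ne a_*$ and large $\Lambda$, (6) and (7) give

$$|\Delta_{j,a}(\zeta)-\zeta_{j,a}|\le C_1\Lambda^{-2}\sum_{r=1}^d\big(\mu_a(I_r)+\nu_{r,a}\big)\le\frac{3DC_1}{\Lambda}\,\eta_a\le\frac{\eta_a}{2s}.$$

Thus $\zeta\mapsto\zeta-(\Delta_{j,a}(\zeta))_{j,\,a\ne a_*}$ maps the box into itself. By Brouwer's theorem there is a $\zeta$ with $\Delta_{j,a}(\zeta)=0$ for all $j$ and all $a\neq a_*$. Since $\sum_a\Delta_{j,a}=0$, the same holds for $a_*$.

On $J$, every component of every $f_a$ is a linear combination of the $L_j$. Hence $\Phi(\sigma_\zeta)=\Phi(\sigma)$. So $\sigma_\zeta$ is a reduction with fewer switches in $J$, contradicting the choice of $\sigma$. ∎

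### 5.4 Proofs of Theorems 1–3

**Proof of Theorem 1.** Take $\Sigma=\{a\in\{0,1\}^M:\sum_ia_i\le K\}$. Constraint $(\mathcal D.f)$ says that $\gamma=(\gamma_1,\dots,\gamma_M)$ is admissible for the $2M$ rules $(\{a:a_i=1\},\tau_i^{\rm on})$ and $(\{a:a_i=0\},\tau_i^{\rm off})$. Let $\mathcal S_a$ be the set of $u=(u_1,\dots,u_M)$ allowed in mode $a$. It is nonempty, compact and semialgebraic.

Cut $[0,t_f]$ into at most $1+\|A\|t_f$ windows of length $h$ with $\|A\|h\le1$. If $A$ is nilpotent, use a single window. We treat the windows in turn, rescaling each to $(0,1)$. After rescaling, either $\|A\|\le1$ or $A$ is nilpotent. In both cases $e^{-At}$ is definable in $(A,t)$ for $t\in[0,1]$.

The control on the window affects the later values of $(x,\xi)$ only through

$$z=\int_0^1Y(t,u(t))\,dt,\qquad Y(t,u)=\Big(e^{-At}B\sum_iu_i,\ \sum_i\|u_i\|\Big)\in\mathbb R^{n+1}.$$

Keep $\gamma$ fixed, and let $\mathcal Z$ be the set of these integrals over all measurable $u$ with $u(t)\in\mathcal S_{\gamma(t)}$. The integral of a bounded, measurable, compact-valued map on an interval is compact and convex [20]. Hence $z=\sum_{j=1}^{n+2}\alpha_jz_j$, a convex combination of extreme points of $\mathcal Z$.

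We represent the $z_j$ lexicographically, following Olech [21]. Taking supporting hyperplanes successively, we find an orthogonal matrix $R_j$ such that $z_j$ maximizes $R_jz$ lexicographically over $\mathcal Z$. Let $u_a^j(t)$ be the lexicographic maximizer of $(R_jY(t,u),u)$ over $u\in\mathcal S_a$. Integration preserves lexicographic inequalities, so

$$z_j=\int_0^1Y\big(t,u^j_{\gamma(t)}(t)\big)\,dt .$$

For $t\in(0,1)$ define

$$f_a(t)=\sum_j\alpha_jY\big(t,u_a^j(t)\big).$$

These functions are bounded. They and the $u_a^j$ form definable families whose parameters are $A$, $B$, the norm bounds, the inequalities defining the cones, the $R_j$ and the $\alpha_j$. The families depend only on $n,m,M,p$. Since $z=\int_0^1f_{\gamma(t)}(t)\,dt$, Lemma 6 gives a reduction $\gamma'$ with at most $S_0$ switches in the window and

$$z=\sum_j\alpha_j\int_0^1Y_j(t)\,dt,\qquad Y_j(t)=Y\big(t,u^j_{\gamma'(t)}(t)\big).$$

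It remains to remove the convex combination. Stromquist and Woodall [22] proved that, for $k$ finite nonatomic measures on an interval and $\alpha\in[0,1]$, some union of at most $k$ intervals carries the fraction $\alpha$ of each measure. Apply this to the positive and negative parts of all components of all the $Y_j$, and repeat on the complement. We obtain a partition of $(0,1)$ into sets $\mathcal E_j$, each a union of boundedly many intervals, with $\int_{\mathcal E_j}Y_j=\alpha_j\int_0^1Y_j$.

Set $u(t)=u^j_{\gamma'(t)}(t)$ on $\mathcal E_j$. This control is admissible and has the same $z$. By definability, each $u_a^j$ is analytic outside boundedly many points. The number of arcs in the window is therefore bounded in terms of $n,m,M,p$.

The word of $\gamma'$ is a subsequence of that of $\gamma$, so no input is turned on more often. If the cones are rays, then $\mathcal S_a$ is a product of segments and points, on which $Y(t,\cdot)$ is affine. The lexicographic maximizers are then vertices, which proves the last assertion. ∎

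**Proof of Theorem 2.** We may regard the magnitudes $\|u_i\|$ as the inputs, so that $S$ depends only on $n$ and $M$. By Theorem 1, it suffices to consider controls with a constant number $k$ of arcs and magnitudes in $\{0,\rho_1,\rho_2\}$. Enumerate the constantly many sequences of magnitudes that satisfy $(\mathcal D.d)$.

For each sequence, the end times $0=t_0\le t_1\le\dots\le t_k=t_f$ of the arcs range over a polytope. Its other inequalities are $T_1\le t_k\le T_2$ and dwell constraints of the form $t_j-t_i\ge\tau$. Every point of the polytope gives an admissible control, as in Lemma 2. If $v_j$ is the value of $B\sum_iu_i+w$ on arc $j$, then

$$x(t_f)=e^{At_k}x_0+\sum_{j=1}^k\int_{t_k-t_j}^{t_k-t_{j-1}}e^{Ar}v_j\,dr,$$

and $\xi(t_f)$ is linear in $(t_1,\dots,t_k)$.

In a fixed number of variables, one can decide whether a compact semialgebraic set is empty and minimize a polynomial over it exactly. The time required is polynomial in the number, degrees and bit sizes of the polynomials [23]. For nilpotent $A$, the cost and terminal constraint are polynomials in $(t_1,\dots,t_k)$. This proves (b).

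For (a), let $\beta$ be the bit length of the instance plus $\log(1/\varepsilon)$. The states and the relevant Lipschitz constants are at most $2^{\mathrm{poly}(\beta)}$. Truncating the exponential series at order $\mathrm{poly}(\beta)$ therefore gives polynomials $\tilde\psi$ and $\tilde b$ in $(t_1,\dots,t_k)$, of polynomial size, that are within $\varepsilon/4$ of the cost and terminal map on the polytope.

Minimize $\tilde\psi$ subject to $\|\tilde b\|_\infty\le\varepsilon/4$ over all the polytopes. If there is no such point, Problem $\mathcal D$ is infeasible. Otherwise the minimizer has true residual at most $\varepsilon/2$ and true cost at most $\psi^*+\varepsilon/2$.

Finally, round each $t_j$ down to a multiple of $1/R$, where $R$ is a large common multiple of the denominators of $T_1$, $T_2$ and the dwell times. This preserves every inequality of the polytope. An $R$ of polynomial bit length changes the cost and the residual by at most $\varepsilon/2$. ∎

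**Proof of Theorem 3.** The inputs are independent, so consider a single one with direction $n_i$. By Theorem 1 we may take its magnitude to be a schedule with modes $0,\rho_1,\rho_2$. There is one rule, $(\{\rho_1,\rho_2\},\tau)$ with $\tau=\tau_i^{\rm on}$. Set $f_a=a\,g$, where $g(t)=(e^{-At}Bn_i,1)$.

Cut $(0,t_f)$ into $\max\{1,\lceil\omega t_f/\pi\rceil\}$ open windows $J$ with $\omega|J|\le\pi$, and treat them in turn. The components of $g(t)$ span a translation-invariant space of dimension at most $n+1$. Those of $g(t+\tau)-g(t)$ span one of dimension at most $n$.

Each of these spaces is the kernel of a real constant-coefficient operator whose characteristic roots have imaginary parts in $[-\omega,\omega]$. Every irreducible second-order factor has a solution without zeros in $J$. The operator thus splits on $J$ into real first-order factors, and by Rolle's theorem both spaces are Chebyshev on $J$.

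Choose a reduction on $J$ with the fewest switches in $J$ and then the most tight runs. Lemma 2 with $H=J$ gives two bounds:

- At most $n+1$ free clusters consist of a single switch, since their rates are multiples of $g(t)$.
- At most $n$ tight firings of constant magnitude have both ends in $J$, since their rates are multiples of $g(t+\tau)-g(t)$.

Any other firing with both ends in $J$ is not tight or changes magnitude. In either case it contributes a free cluster with a single switch. At most two further firings meet $J$. Thus at most $n+(n+1)+2$ firings meet each window. ∎

## 6 Examples

The first three examples use two scalar inputs $u_1,u_2\in\{0\}\cup[1,2]$, with $K=1$, $t_f=1$, $x(0)=0$, $\tau_i^{\rm on}=1/N$ and $\tau_i^{\rm off}=0$. We impose $\dot x_1=u_1+u_2$ and $x_1(1)=2$, so that one input is at level 2 at almost every time. The *alternating schedule* fires the two inputs in turn for time $1/N$ each, starting with $u_1$.

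**Local variations do not suffice.** An admissible schedule close in $L^1$ to the alternating one has at least $N$ firings. They are disjoint and each lasts at least $1/N$, so the two schedules coincide. The alternating schedule is therefore isolated. The replacement given by Theorem 1 cannot be reached from it by a continuous deformation.

**Switching times must be free.** Let $\dot x_2=x_2+u_1$, and allow switches only at multiples of $1/N$. If $c_k\in\{0,1\}$ is the value of $\gamma_1$ on the $k$-th step, then

$$x_2(1)=2(e^{1/N}-1)\sum_{k=1}^Nc_k\,e^{(N-k)/N}.$$

Since $e^{1/N}$ is transcendental, $x_2(1)$ determines every $c_k$. On the grid, the terminal state of the alternating schedule needs $N$ arcs. With the same dwell times and no grid, Theorem 1 reaches it with a number of arcs independent of $N$.

**State constraints affect the bound.** Instead let $\dot x_2=u_1-u_2$ and require $0\le x_2\le2/N$. The alternating schedule is feasible, and no firing can last longer than $1/N$. Every feasible control has at least $N$ arcs.

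**The dimensions must be fixed in Theorem 2.** Take an instance of exact cover, which is NP-complete [24], with $n$ elements and $M$ sets. Let $Bn_i$ be the incidence vector of set $i$. Take $A=0$, $w=x_0=0$, $K=M$, $\rho_1=1$, $\rho_2=2$ and $t_f=\tau_i^{\rm on}=1$.

Each input is then either always off or always on. An exact cover gives $x(1)=(1,\dots,1)$. Conversely, if every coordinate of $x(1)$ lies in $(0,2)$, the active inputs form an exact cover. With varying dimensions, Problem $\mathcal D$ is thus NP-hard even at accuracy $1/2$.

## 7 Future Work

The constant $S$ obtained from our proof is very large, and it enters the exponent in Theorem 2. That theorem is therefore a complexity result and not yet a practical algorithm. The main open question is whether $S$ is polynomial in the dimensions, as it is in the setting of Theorem 3. It also remains to extend Theorem 2 from rays to general pointing cones, and to decide whether Theorem 1 holds with a horizon-independent bound whenever $A$ has real spectrum.

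## 8 Conclusion

Minimum on-times and off-times destroy the convexity on which lossless convexification relies, but they do not destroy bounded switching. Whatever a linear system with semi-continuous inputs can reach under such constraints, it can reach with a number of switches that is independent of the dwell times. For fixed input directions, fixed dimensions and a bounded normalized horizon, the resulting mixed-integer problem can be solved globally in polynomial time.
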